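\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pa}{\mathfrak{P}}
\newcommand{\lo}{\pi^{\geq}}
\newcommand{\hi}{\pi^{\leq}}
\newcommand{\peq}{\mathrel{{+}{=}}}
\newcommand{\meq}{\mathrel{{-}{=}}}
\newcommand{\act}[1]{\mathsf{#1}}

\title{Violation Cycles in Numeric Planning:\\
1-IAP Is Undecidable and 0-IAP Is NEXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer addition planning (IAP) is numeric planning with constant additive effects and constant bounds as preconditions. The main result of Helal and Lakemeyer (2023) states that plan existence is NP-complete when the violation graph of the actions is acyclic (0-IAP) or has no cycles other than loops (1-IAP). We show that both statements are false, without any complexity assumption. A short compilation proves that 1-IAP is undecidable, and we prove that 0-IAP is NEXP-complete. We also give a simple proof of a corrected statement. If the length of the paths in the violation graph is bounded by a constant, then 0-IAP is NP-complete. Under the same restriction, it is NP-complete to decide whether a 1-IAP instance has a plan with at most $k$ blocks of self-violating actions, where $k$ is given in unary.
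\end{abstract}

\section{Introduction}
A numeric plan can be very long and still have a short description. An elevator that climbs a thousand floors performs one action a thousand times, and we only have to record the action and the number. We call a maximal run of one action a \emph{block}. Once the sequence of blocks is known, their lengths can be found by integer linear programming (ILP). The difficulty of numeric planning therefore lies in the number of blocks.

Two blocks of the same action may have to stay apart because that action can destroy, or \emph{violate}, a precondition needed between them. For instance, the elevator has to interrupt its climb to let a passenger in. Helal and Lakemeyer (2023), abbreviated HL below, classify instances by the longest cycle of violations. Their main result is that the classes 0-IAP (no cycles) and 1-IAP (only loops) are NP-complete (HL Corollaries 2 and 3). It is derived from the claim that a 0-IAP instance is solvable whenever a certain relaxation is (HL Theorem 3).

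Our aim was a simpler proof of this result. No such proof exists, because the result is false. We prove the following instead.
\begin{itemize}
\item 1-IAP is undecidable (Theorem~\ref{th:undec}).
\item HL Theorem 3 fails on an instance with five actions (Example~\ref{ex:relax}).
\item NP-completeness holds for 0-IAP if violation paths have bounded length. It holds for 1-IAP if, in addition, we ask for a plan within a unary bound on the number of blocks of self-violating actions (Theorem~\ref{th:np}). This includes the violation-free case, HL Theorem 2, at full strength.
\item Without a bound on the paths, 0-IAP is NEXP-complete (Theorem~\ref{th:nexp}), and so it is not in NP.
\end{itemize}
The upper bounds come from one exchange argument. They need neither partial order plans nor a relaxation, and none of our proofs depends on a lemma of HL.

\textbf{Paper outline:} Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 refutes the claims on 1-IAP and on relaxed solutions. Section 5 proves the corrected NP-completeness theorem, and Section 6 determines the complexity of 0-IAP.

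\section{Related Work}
Helmert (2002) showed that numeric planning is undecidable even with very simple conditions and effects. Shleyfman, Gnad, and Jonsson (2023) obtain decidable fragments by restricting the causal graph, whose vertices are variables. The violation graph has actions as its vertices. This graph, the classes $k$-IAP, and the idea of leaving unordered repetitions to an ILP are taken from HL, as is the NP-hardness reduction in Theorem~\ref{th:np}. The same authors later studied decidable fragments of a closely related formalism (Helal and Lakemeyer 2024). Our statements concern the 2023 paper; we have not compared them with the fragments of the later one.

The closest techniques come from propositional planning with acyclic causal graphs. Brafman and Domshlak (2003) bound the number of changes of a variable by one plus the corresponding numbers for its successors. They deduce membership in NP when the graph has few paths. Lemma~\ref{lem:blocks} carries their recurrence over from value changes to blocks. Acyclic causal graphs are also known to allow exponentially long shortest plans (Jonsson and B\"ackstr\"om 1998) and to leave plan existence PSPACE-complete (Jonsson, Jonsson, and L\"o\"ow 2013). The doubling device in Section 6 is the Chinese rings, or Gray code, construction familiar from such examples.

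For NEXP-hardness we follow Lutz (2004) in using an exponentially bounded Post correspondence problem with words coded as numbers. Multiplying by emptying one counter into another is standard (Minsky 1967).

\section{Integer Addition Planning}
\begin{definition}
An \emph{IAP instance} consists of finite sets $A$ of actions and $R$ of registers, effects $\sigma:A\times R\to\Z$, lower bounds $\lo:A\times R\to\Z\cup\{-\infty\}$, upper bounds $\hi:A\times R\to\Z\cup\{\infty\}$, an initial situation $S_0:R\to\Z$, and a goal action $g\in A$.

A situation $S:R\to\Z$ \emph{satisfies} $a$, written $S\vDash a$, if $\lo(a,x)\le S(x)\le\hi(a,x)$ for all $x\in R$. Applying $a$ gives $S+\sigma(a)$, where $\sigma(a):=\sigma(a,\cdot)$. A list of actions is \emph{executable} from $S$ if each action is satisfied by the situation in which it is applied. A \emph{plan} is a list that is executable from $S_0$ and ends in $g$.
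\end{definition}

Numbers are written in binary. Unless stated otherwise, the question is whether a plan exists. A plan can be cut after its first $g$, so we assume that $g$ has no effects and occurs only at the end. We display an action as a pair (preconditions, effects), and write $a^k$ for $k$ consecutive copies of $a$.

\begin{definition}
An action $a$ \emph{violates} $b$, written $a\sim b$, if for some register $x$ either $\sigma(a,x)<0$ and $\lo(b,x)$ is finite, or $\sigma(a,x)>0$ and $\hi(b,x)$ is finite. The \emph{violation graph} is the directed graph $(A,\sim)$.
\end{definition}

HL ask for a situation in which a bound of $b$ holds before $a$ and fails after it. This is equivalent: give $x$ the value of the bound. Directly from the definition,
\begin{equation}\label{eq:mono}
a\nsim b \ \text{ and }\ S\vDash b \quad\text{imply}\quad S+\sigma(a)\vDash b .
\end{equation}

\begin{definition}
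An instance is in \emph{0-IAP} if its violation graph has no cycles, not even loops. It is in \emph{1-IAP} if every simple cycle is a loop. Its \emph{depth} is the largest number of edges on a simple path that avoids $g$. An action $a$ with $a\sim a$ is \emph{self-violating}.
\end{definition}

The class nIAP of HL, in which no violations occur among the non-goal actions, is thus 0-IAP of depth $0$.

\begin{example}\label{ex:elev}
In the elevator domain of HL, the actions $u$ and $d$ move one floor up and down within the building. Each passenger has an action $e$ for entering and an action $l$ for leaving. Both test the floor, and $l$ also tests and lowers a register that $e$ raises. Among the non-goal actions, there are loops at $u$, $d$ and each $l$, edges from $u$ and $d$ to each $e$ and $l$, and an edge from each $e$ to its $l$. These instances are in 1-IAP and have depth at most $2$.
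\end{example}

Three details of the definitions in HL deserve a comment. First, HL do not say that cycles are simple. They do classify the elevator as 1-IAP, and otherwise a loop would give cycles of every length. Second, they ask for the longest cycle to have length exactly $1$. The instances built in Theorem~\ref{th:undec} have this property. Third, their first definition lists only lower bounds, although they use both kinds later. An upper bound on $x$ is a lower bound on an extra register holding $-x$, and this replacement changes neither the plans nor $\sim$.

\section{Two Refutations}
\subsection{1-IAP Is Undecidable}
An action on a violation cycle needs both a precondition and an effect. We remove all cycles other than loops by splitting each action in two. The first half applies the effects, and the second half checks afterwards that this was allowed.

\begin{theorem}\label{th:undec}
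IAP reduces in polynomial time to 1-IAP of depth $1$. Hence 1-IAP is undecidable, already at depth $1$.
\end{theorem}
\begin{proof}
Take any instance and let $B=A\setminus\{g\}$. We may assume $B\neq\emptyset$ by adding an action that does nothing. For each $a\in B$, add a register $p_a$ with initial value $0$, and replace $a$ by two actions:
\begin{itemize}
\item $\act{do}_a$ has no preconditions. It has the effects of $a$, and also $p_a\peq1$.
\item $\act{ok}_a$ requires $p_a=1$, $p_b\le0$ for all $b\in B\setminus\{a\}$, and
\[
\lo(a,x)+\sigma(a,x)\le x\le\hi(a,x)+\sigma(a,x)\qquad\text{for all }x\in R.
\]
Its only effect is $p_a\meq1$.
\end{itemize}
Add the preconditions $p_b\le0$, for all $b\in B$, to $g$.

Nothing violates $\act{do}_a$, and $g$ violates nothing. The action $\act{ok}_a$ only lowers $p_a$, and it is the only action with a lower bound on $p_a$. So it violates itself and nothing else. The simple cycles are therefore exactly the loops at the actions $\act{ok}_a$, and the depth is $1$.

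In any execution, the registers $p_a$ stay nonnegative. If their sum reaches $2$, only $\act{do}$ actions are applicable from then on, and $g$ is never reached. If the sum is $1$, with $p_a=1$, a plan must therefore continue with $\act{ok}_a$. If the sum is $0$, no $\act{ok}$ action is applicable. Hence every plan has the form
\[
[\act{do}_{a_1},\act{ok}_{a_1},\dots,\act{do}_{a_m},\act{ok}_{a_m},g].
\]
When all $p_b$ are $0$, the pair $[\act{do}_a,\act{ok}_a]$ is executable exactly when $a$ is, and it has the same total effect. So the displayed list is a plan if and only if $[a_1,\dots,a_m,g]$ is a plan of the given instance.

Finally, IAP is undecidable because halting of two-counter machines is (Minsky 1967). Use one register for each counter and one $0/1$ register for each control state. Each increment, guarded decrement and zero test is then an action, and $g$ tests the halting state.
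\end{proof}

\subsection{Relaxed Solutions Do Not Give Plans}
We recall the relaxation of HL for one ordered copy of each action. A \emph{multi-valued partial order plan} with maximum $g$ is a matrix $\Pa\in\N^{A\times A}$ whose only zero column is that of $g$, such that for all $a,b,c\in A$:
\[
\Pa[a,a]=0,\qquad \Pa[b,a]>0\Rightarrow\Pa[a,b]=0,\qquad \Pa[c,b]>0\Rightarrow\Pa[c,a]\ge\Pa[b,a].
\]
Its linearizations have $\Pa[g,a]$ copies of $a$ before $g$, at least $\Pa[b,a]$ of which precede the first $b$. It is a \emph{relaxed solution} if $S_0+\sum_a\Pa[b,a]\sigma(a)\vDash b$ for every $b$. HL Theorem 3 states that a 0-IAP instance has a plan whenever some relaxed solution has a linearization.

\begin{example}\label{ex:relax}
Let the registers $x,y,v,w$ start at $0$, and let
\begin{align*}
a&=(\emptyset,\{x\peq1\}), & b&=(\{x\ge1,\ y\le0\},\{v\peq1\}),\\
c&=(\emptyset,\{y\peq1\}), & d&=(\{y\ge1,\ x\le0\},\{w\peq1\}),\\
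g&=(\{v\ge1,\ w\ge1\},\emptyset).
\end{align*}
The only violations are $c\sim b$ and $a\sim d$, so the instance is in 0-IAP. Set $\Pa[b,a]=\Pa[d,c]=1$, set $\Pa[g,e]=1$ for every $e\ne g$, and let all other entries be $0$. This is a relaxed solution with the linearization $[a,b,c,d,g]$.

However, there is no plan. The goal needs both $b$ and $d$. Since $x$ and $y$ never decrease, $d$ is never applicable after $b$, and $b$ is never applicable after $d$.
\end{example}

The proof in HL postpones each violating action until after the action it violates. Here this puts $b$ before $c$ and $d$ before $a$. These two constraints are acyclic, but they form a cycle with the constraints already present in $\Pa$.

\section{NP-complete Fragments of IAP}
We first bound the number of blocks. A single vertex counts as a path.

\begin{lemma}\label{lem:blocks}
Suppose that the violation graph restricted to $B\subseteq A$ has no cycles or loops, and has $p$ paths. Then every list over $B$ that is executable from $S$ has a permutation that is executable from $S$ and has at most $p$ blocks.
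\end{lemma}
\begin{proof}
Choose an executable permutation with the fewest blocks. Consider a segment $a^i\,l\,a^j$, where $a^i$ and $a^j$ are successive blocks of $a$. Suppose that $a$ violates no action in $l$, and replace the segment by $a^{i+j}\,l$. By (\ref{eq:mono}), the moved copies of $a$ are applicable because $a\nsim a$, and the actions of $l$ remain applicable. The situation after the segment is unchanged. We have saved a block, which is a contradiction.

So between any two successive blocks of $a$ lies a block of an action that $a$ violates. If $N(a)$ is the number of blocks of $a$, then
\[
N(a)\le 1+\sum_{b\in B:\ a\sim b}N(b).
\]
The number of paths starting at $a$ satisfies this recurrence with equality. By induction from the sinks, it is at least $N(a)$. Now sum over $a$.
\end{proof}

\begin{lemma}\label{lem:ilp}
Given an IAP instance and non-goal actions $b_1,\dots,b_m$, deciding whether $b_1^{k_1}\cdots b_m^{k_m}g$ is a plan for some integers $k_1,\dots,k_m\ge1$ is in NP.
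\end{lemma}
\begin{proof}
Let $T_i=S_0+\sum_{j<i}k_j\sigma(b_j)$. Each register moves monotonically during $b_i^{k_i}$, so it suffices to check the first and the last copy. Thus the list is a plan if and only if
\[
T_i\vDash b_i\ \text{ and }\ T_{i+1}-\sigma(b_i)\vDash b_i\quad(1\le i\le m),\qquad T_{m+1}\vDash g.
\]
These are linear inequalities in $k_1,\dots,k_m$, and integer feasibility of a system of linear inequalities is in NP (Papadimitriou 1981).
\end{proof}

\begin{theorem}\label{th:np}
For every fixed $h\ge0$, the following problems are NP-complete.
\begin{enumerate}
\item[(a)] Does a given 0-IAP instance of depth at most $h$ have a plan?
\item[(b)] Given a 1-IAP instance of depth at most $h$ and a number $k$ in unary, is there a plan with at most $k$ blocks of self-violating actions?
\end{enumerate}
In particular, nIAP is NP-complete.
\end{theorem}
\begin{proof}
Problem (a) is a special case of (b) with $k=0$. We prove membership for (b) and hardness for (a).

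Let $B$ consist of the non-goal actions that are not self-violating. The graph on $B$ is acyclic. Its paths have at most $h+1$ vertices, so there are at most $|A|^{h+1}$ of them. In a plan as in (b), the self-violating blocks cut the part before $g$ into at most $k+1$ lists over $B$. Permute each list by Lemma~\ref{lem:blocks}, which leaves its final situation unchanged. We obtain a plan with the same self-violating blocks and at most $k+(k+1)|A|^{h+1}$ blocks before $g$. Guess the sequence of their actions, with at most $k$ self-violating entries, and apply Lemma~\ref{lem:ilp}.

For hardness, take the NP-hard question whether $M\xi\le c$ has a solution $\xi$ in nonnegative integers. Use one register for each row of $M$, initially $0$. For each column, use an action without preconditions that adds this column. Let $g$ have the upper bounds $c$. The instance is in 0-IAP, has depth $0$, and has a plan exactly when the system is solvable.
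\end{proof}

\textit{In Example~\ref{ex:elev}, serving the passengers one at a time takes at most three self-violating blocks per passenger. The elevator domain is therefore covered by part (b), with $h=2$ and $k$ equal to three times the number of passengers.}

\section{The Complexity of 0-IAP}
We now show that the depth bound in Theorem~\ref{th:np} cannot be dropped.

An instance of the \emph{exponentially bounded Post correspondence problem} consists of pairs $(\alpha_1,\beta_1),\dots,(\alpha_s,\beta_s)$ of nonempty words and a number $n\ge1$ in unary. It asks whether $\alpha_{i_1}\cdots\alpha_{i_m}=\beta_{i_1}\cdots\beta_{i_m}$ for some sequence of indices with $1\le m\le2^n$. This problem is NEXP-hard (Lutz 2004). Indeed, the textbook reduction from Turing machine acceptance to Post's problem turns an accepting run of $T$ steps into a solution whose length is polynomial in $T$ and the input length.

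\subsection{The Construction}
Let the alphabet be $\{0,\dots,D-1\}$ with $D\ge2$. Write $\langle\alpha\rangle$ for the value of $\alpha$ in base $D$, with value $0$ for the empty word. For padding, add a pair $(\alpha_0,\beta_0)$ of empty words. For $0\le i\le s$, define
\[
F_i(U,V)=\bigl(D^{|\alpha_i|}U+\langle\alpha_i\rangle,\ D^{|\beta_i|}V+\langle\beta_i\rangle\bigr).
\]
This map appends $\alpha_i$ and $\beta_i$ to the numerals of the positive integers $U$ and $V$. The given instance is therefore positive if and only if
\begin{equation}\label{eq:pcp}
\text{some sequence of exactly $2^n$ maps $F_i$ takes $(1,1)$ to some $(W,W)$ with $W\ge2$.}
\end{equation}

Let $q\in\{0,1\}$, $0\le i\le s$ and $1\le j\le n$, and put $\bar q=1-q$. We use the registers $u_q,v_q,z_{i,q},y_j,t$ and $\delta$. Initially $u_0=v_0=1$, and all other registers are $0$. The current pair $(U,V)$ will move back and forth between $(u_0,v_0)$ and $(u_1,v_1)$. Define sets of conditions by
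\begin{align*}
C^0_q&=\{u_q\ge1,\ u_{\bar q}=0,\ v_{\bar q}=0\}\cup\{z_{i,0}=0,\ z_{i,1}=0:0\le i\le s\},\\
C^j_q&=C^{j-1}_0\cup\{y_j=q\}.
\end{align*}
The conditions $C^0_0$ and $C^0_1$ exclude each other. When $C^0_q$ holds, we call the value of $(u_q,v_q)$ the \emph{current pair}. The actions are
\begin{align*}
\act{open}_{i,q}&=(\emptyset,\ \{z_{i,q}\peq1,\ t\peq1,\ u_{\bar q}\peq\langle\alpha_i\rangle,\ v_{\bar q}\peq\langle\beta_i\rangle\}),\\
\act{close}_{i,q}&=(\emptyset,\ \{z_{i,q}\meq1\}),\\
\act{left}_{i,q}&=(\{z_{i,q}\ge1\},\ \{u_q\meq1,\ u_{\bar q}\peq D^{|\alpha_i|}\}),\\
\act{right}_{i,q}&=(\{z_{i,q}\ge1\},\ \{v_q\meq1,\ v_{\bar q}\peq D^{|\beta_i|}\}),\\
\act{inc}_j&=(C^{j-1}_1,\ \{y_j\peq1\}),\\
\act{dec}_j&=(C^{j-1}_1,\ \{y_j\meq1\}),\\
g&=(C^n_1\cup\{t\le2^n,\ \delta=0,\ u_0\ge2\},\ \emptyset).
\end{align*}
In addition, each action $a$ changes $\delta$ by $\sigma(a,u_0)-\sigma(a,v_0)$, so that $\delta=u_0-v_0$ always holds. The instance can be built in polynomial time.

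Give rank $0$ to the $\act{open}$ and $\act{close}$ actions, rank $1$ to the $\act{left}$ and $\act{right}$ actions, rank $j+1$ to $\act{inc}_j$ and $\act{dec}_j$, and rank $n+2$ to $g$. A register tested by an action is changed only by actions of smaller rank. Every violation thus increases the rank, and the instance is in 0-IAP.

\subsection{Correctness}
\begin{definition}
For $0\le j\le n$, a \emph{$j$-switch} is an execution that leads from a situation satisfying $C^j_q$ to one satisfying $C^j_{\bar q}$, for some $q$.
\end{definition}

\begin{lemma}\label{lem:pcp}
The constructed instance has a plan if and only if (\ref{eq:pcp}) holds.
\end{lemma}
\begin{proof}
Suppose that there is a plan. Since $S_0$ satisfies $C^n_0$, the part before $g$ is an $n$-switch. For $j\ge1$, a $j$-switch starts and ends in $C^{j-1}_0$. It changes $y_j$, so it passes through $C^{j-1}_1$. Cutting it there gives two $(j-1)$-switches. By induction, the part before $g$ is a concatenation of $2^n$ $0$-switches.

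Consider one of them, starting in $C^0_q$ with current pair $(U,V)$. It lowers $u_q$ from a positive value to $0$, so it contains some $\act{left}_{i,q}$. As $z_{i,q}$ starts at $0$, it also contains $\act{open}_{i,q}$. This applies to all $2^n$ switches, and $g$ requires $t\le2^n$. Hence each switch contains exactly one occurrence of an $\act{open}$ action.

In the switch under consideration, all $z$-registers other than $z_{i,q}$ therefore stay at most $0$. Apart from the single $\act{open}_{i,q}$, only $\act{left}_{i,q}$ and $\act{right}_{i,q}$ can change $u_0,u_1,v_0,v_1$. Since $(u_q,v_q)$ ends at $(0,0)$, these two actions occur exactly $U$ and $V$ times. So $(u_{\bar q},v_{\bar q})$ goes from $(0,0)$ to $F_i(U,V)$. Thus each of the $2^n$ switches applies one map to the current pair. The goal requires $C^0_0$ and $u_0=v_0\ge2$, which gives (\ref{eq:pcp}).

For the converse, we prove the following by induction on $j$. From any situation that satisfies $C^j_q$ and has a current pair of positive integers, any prescribed sequence of $2^j$ maps can be applied to that pair by a $j$-switch which raises $t$ by $2^j$ and does not change $y_{j+1},\dots,y_n$.

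For $j=0$, the map $F_i$ is applied to $(U,V)$ by
\[
\act{open}_{i,q}\ (\act{left}_{i,q})^U\ (\act{right}_{i,q})^V\ \act{close}_{i,q},
\]
and the new pair is again positive. For $j\ge1$, apply the first half of the maps by a $(j-1)$-switch from $C^{j-1}_0$ to $C^{j-1}_1$. Then change $y_j$ from $q$ to $\bar q$ by $\act{inc}_j$ or $\act{dec}_j$. Apply the second half by a $(j-1)$-switch back to $C^{j-1}_0$. This completes the induction.

Now take $j=n$, start in $S_0$, and use the maps from (\ref{eq:pcp}). The final situation satisfies $g$.
\end{proof}

\begin{theorem}\label{th:nexp}
0-IAP is NEXP-complete.
\end{theorem}
\begin{proof}
Hardness follows from Lemma~\ref{lem:pcp}. A path in an acyclic graph is determined by its set of vertices. By Lemma~\ref{lem:blocks}, a solvable instance therefore has a plan with at most $2^{|A|}$ blocks. Guessing their actions and applying Lemma~\ref{lem:ilp} takes nondeterministic exponential time.
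\end{proof}

\begin{corollary}
Neither 0-IAP nor 1-IAP is in NP.
\end{corollary}
\begin{proof}
This follows from Theorems~\ref{th:undec} and~\ref{th:nexp}, since $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem (Seiferas, Fischer, and Meyer 1978).
\end{proof}

\section{Conclusion}
Table~\ref{tab:sum} collects the results on plan existence. The length of violation cycles alone does not give an NP fragment, for two separate reasons. A self-violating action can check each step of an arbitrary computation, and a long acyclic chain can double the number of required blocks at every level. Theorem~\ref{th:np} restores NP-completeness by bounding both the self-violating blocks and the depth.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Class & Stated in HL & Proved here\\
\hline
nIAP & NP-complete & NP-complete\\
0-IAP, depth at most a fixed $h$ & -- & NP-complete\\
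0-IAP & NP-complete & NEXP-complete\\
1-IAP & NP-complete & undecidable, even at depth $1$\\
\hline
\end{tabular}
\caption{Plan existence under restrictions on the violation graph.}
\label{tab:sum}
\end{table}

\section{Future Work}
Our results do not determine the complexity of 1-IAP at depth $0$, where the only violations among non-goal actions are loops. It would also be useful to find syntactic conditions that guarantee polynomially many self-violating blocks, as in the elevator domain. At bounded depth, Theorem~\ref{th:np} would place plan existence for every such class in NP.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Brafman, R. I., and Domshlak, C. 2003. Structure and complexity in planning with unary operators. \emph{Journal of Artificial Intelligence Research} 18:315--349.
\item Helal, H., and Lakemeyer, G. 2023. Multi-valued partial order plans in numeric planning. arXiv:2307.14660.
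\item Helal, H., and Lakemeyer, G. 2024. An analysis of the decidability and complexity of numeric additive planning. In \emph{Proc.\ ICAPS} 34, 267--275.
\item Helmert, M. 2002. Decidability and undecidability results for planning with numerical state variables. In \emph{Proc.\ AIPS}.
\item Jonsson, A.; Jonsson, P.; and L\"o\"ow, T. 2013. When acyclicity is not enough: Limitations of the causal graph. In \emph{Proc.\ ICAPS} 23.
\item Jonsson, P., and B\"ackstr\"om, C. 1998. Tractable plan existence does not imply tractable plan generation. \emph{Annals of Mathematics and Artificial Intelligence} 22:281--296.
\item Lutz, C. 2004. NExpTime-complete description logics with concrete domains. \emph{ACM Transactions on Computational Logic} 5(4):669--705.
\item Minsky, M. L. 1967. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\item Papadimitriou, C. H. 1981. On the complexity of integer programming. \emph{Journal of the ACM} 28(4):765--768.
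\item Seiferas, J. I.; Fischer, M. J.; and Meyer, A. R. 1978. Separating nondeterministic time complexity classes. \emph{Journal of the ACM} 25(1):146--167.
\item Shleyfman, A.; Gnad, D.; and Jonsson, P. 2023. Structurally restricted fragments of numeric planning -- a complexity analysis. In \emph{Proc.\ AAAI} 37.
\end{list}

\end{document}
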